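# Efficient Mapping of Polynomials of Any Degree onto the Multi-layer Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $P$ in $N$ inputs has $L=\binom{N+P}{P}$ coefficients. Gopalakrishnan, Jiang, Chen and Manry mapped quadratics and cubics onto three layer networks with $L$ weights, constants equal to unity not being counted, and argued that this fails for quartics. With the same counting and polynomial activations, we approximate every real polynomial to arbitrary accuracy using exactly $L$ weights when $P\le6$ or $N\le2$. For each $P\ge7$, $L+1$ weights suffice once $N$ is large enough in terms of $P$. At least $L$ are necessary. For all $N$ and all $P\ge3$, we also construct a sparse sigmoidal network with unity thresholds and at most $L+C_PN^2$ connections, where $C_P$ depends only on $P$. It approximates every polynomial of degree $P$, and it stores without error any $L$ patterns whose Gabor matrix is nonsingular.

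## I. Introduction

This paper asks how many weights a multi-layer perceptron (MLP) with one hidden layer needs in order to do the work of a Gabor polynomial with $L$ coefficients. Gopalakrishnan, Jiang, Chen and Manry [1] showed that $L$ suffice in degrees two and three, and concluded that efficiency is lost in higher degrees. Reznick [2] proved that a general complex cubic form has a unique representation with the same sparse connections.

For real polynomials of any degree, Alexander and Hirschowitz [3] together with Blekherman and Teitler [4] give networks of power units with about $2L$ weights. The same factor of two occurs in the storage bound of Madden and Thrampoulidis [5] for fully connected sigmoidal networks. Buczyński and Michałek [6] recently removed it for three-way tensors: every real $n\times n\times n$ tensor has rank at most $n^2/3+O(n^{3/2})$, which amounts to $n^3+O(n^{5/2})$ weights. Those works seek few hidden units. Like [1], we seek few weights and allow sparse connections.

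Section II gives the lower bound and the two theorems. Section III treats polynomial activations, Section IV treats sigmoidal activations, and Section V gives examples.

## II. Bounds on the Number of Weights

Let $\Pi$ be the space of real polynomials of degree at most $P$ in $N$ variables, and let $L=\dim\Pi$. The *Gabor matrix* of $L$ patterns lists the values of the $L$ monomials at those patterns. It is nonsingular for almost all choices of patterns. A three layer network has output

$$y(\mathbf x)=\theta_0+\sum_{j=1}^{N_h}a_j\,\varphi_j(\mathbf w_j\cdot\mathbf x+\theta_j).\tag{1}$$

A *structure* declares each connection weight, threshold and coefficient of a polynomial activation to be zero, unity or free. The free ones are called its *weights*, and their number is $N_w$. This is the counting of [1]. No weight is shared, and no other constants are allowed. A structure *approximates* $f$ if its outputs come arbitrarily close to $f$, uniformly on $[-1,1]^N$. The sigmoid is $\sigma(t)=1/(1+e^{-t})$.

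**Lemma 1.** A structure with polynomial or sigmoidal activations which approximates every $f\in\Pi$ has $N_w\ge L$.

*Proof.* Evaluation at $L$ patterns in the cube with nonsingular Gabor matrix maps $\mathbb R^{N_w}$ onto a dense subset of $\mathbb R^L$. The map is definable in the real exponential field, which is o-minimal [7]. Such maps do not increase dimension, and a dense definable subset of $\mathbb R^L$ has dimension $L$ [8]. ∎

**Theorem 1.** In each of the following cases, one structure with polynomial activations approximates every $f\in\Pi$.

(a) If $P\le6$ or $N\le2$, it has $N_w=L$. Outside a hypersurface of $\Pi$ the mapping is exact, and the weights are rational functions of the coefficients. For $P\le4$ the activations can be taken to be monomials.

(b) If $P\ge7$ and $N\ge N_0(P)$, it has $N_w=L+1$.

Part (a) shows that the impossibility statement for quartics, Theorem 2 of [1], fails for sparse structures under this counting. The result of Clebsch invoked there only excludes sums of five fourth powers in three variables.

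Theorem 1 uses many connections of unity weight. In the next theorem every connection is counted.

**Theorem 2.** For each $P\ge3$ there is a constant $C_P$ such that, for every $N$, there is a structure

$$y(\mathbf x)=\sum_j a_j\,\varphi(\mathbf w_j\cdot\mathbf x+1)\tag{2}$$

with no connection fixed at unity, with

$$N_w\le L+C_PN^2,\qquad N_h\le\binom N{P-1}+C_PN^{P-2},$$

and with the following properties.

(a) For $\varphi(t)=t^P$ it represents every $f\in\Pi$ exactly.

(b) For $\varphi=\sigma$ it approximates every $f\in\Pi$.

(c) For $\varphi=\sigma$ it reproduces exactly any real outputs on any $L$ patterns with nonsingular Gabor matrix.

Even when the unity thresholds are counted, this network stores $1-O(1/N)$ patterns per parameter for fixed $P$.

Below, the *support* of a monomial, vector or unit is the set of inputs that it involves. We write $x_S=\sum_{i\in S}x_i$ and $x^S=\prod_{i\in S}x_i$.

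## III. Mapping with Polynomial Units

In this section all output weights are unity and all hidden thresholds are zero. The output threshold supplies the constant term.

### A. Mapping with Exactly $L$ Weights

For each set $R$ of $s$ inputs, $1\le s\le P$, we use a group of units with support $R$. The first input weight of each unit is unity. The others are written $w_i=1+v_i$, so that the unit is a point $\mathbf v\in\mathbb R^d$, where $d=s-1$. A coordinate of $\mathbf v$ fixed at zero costs nothing.

If unit $j$ has activation $\sum_r c_{jr}t^{s+r}$, call $m_{jr}=c_{jr}\prod_iw_{ji}$ its *mass of order $r$*. By the multinomial theorem, the coefficients of degree $s+r$ and support $R$ produced by the group are equivalent, through an invertible linear map, to the functional

$$M_r(h)=\sum_jm_{jr}\,h(\mathbf v_j),\qquad\deg h\le r.\tag{3}$$

There are $\binom{d+r}{r}$ such coefficients, for $0\le r\le P-s$. We give each group as many weights as it has coefficients, in such a way that generic weights can be recovered rationally from (3). Masses which are not mentioned are zero. For $d=0$ we take one unit $cx_i^k$ in each degree. For $d\ge1$ we proceed as follows.

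*Order 0.* Use the origin, with mass $M_0(1)$.

*Order 1.* Use one free point with a free mass. These $d+1$ weights follow from $M_1(1)$ and the $M_1(v_i)$.

*Order 2.* We complete the square. Use the origin and points $\mathbf p_1,\dots,\mathbf p_d$, all with free masses, where the first $i-1$ coordinates of $\mathbf p_i$ are zero and the rest are free. This makes $\binom{d+2}2$ weights. After $\mathbf p_1,\dots,\mathbf p_{i-1}$ have been subtracted, $p_{il}=M_2(v_iv_l)/M_2(v_i)$ for $l\ge i$, and the mass of $\mathbf p_i$ is $M_2(v_i)/p_{ii}$. Finally $M_2(1)$ gives the mass of the origin.

*Order $r\ge3$ when $d=1$.* We use Sylvester's method (see [2]). Give free masses of order $r$ to the $r-1$ free points found in orders $1,\dots,r-1$, and add a new free point with a free mass. This makes $r+1$ weights. If $g$ is the monic polynomial whose roots are the old points, the new point is $M_r(gv)/M_r(g)$. The masses then solve a Vandermonde system.

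For $P\le6$ or $N\le2$, the only group not yet covered is the one with $P=6$ and $d=2$. It has $1+3+6+10=20$ coefficients, and we design it afresh with these points:

- the origin, with masses of orders 0 to 3 (4 weights);
- a free point $\mathbf p$, with masses of orders 2 and 3 (4 weights);
- on each axis, a free point $p'$ with masses of orders 1, 2, 3 and a free point $p''$ with a mass of order 3 (6 weights per axis).

The values of $M_3$ on $v_1v_2$, $v_1^2v_2$, $v_1v_2^2$, together with $M_2(v_1v_2)$, give $\mathbf p$ and its masses. Subtract this unit. On axis $i$ we then have $p'=M_2(v_i^2)/M_2(v_i)$ and $p''=M_3(gv_i)/M_3(g)$, where $g=v_i(v_i-p')$. The remaining masses follow from $M_3(g)$, $M_r(v_i)$ and $M_r(1)$, in that order.

*Proof of Theorem 1(a).* The network defines a polynomial map $F:\mathbb R^L\to\Pi$. A monomial with support $R$ receives contributions only from groups whose support contains $R$. Recovering and subtracting the groups in order of decreasing support size therefore gives a rational map $H$, with rational coefficients, such that $H\circ F$ is the identity. The denominators above are nonzero for generic weights.

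The Jacobian of $F$ is thus generically nonsingular. Hence $F\circ H$ is the identity on an open set, and so wherever $H$ is defined. This includes the complement of a hypersurface, which is dense. For $P\le4$, groups with $d\ge1$ need only orders up to 2, and we may use separate units in each order. ∎

### B. Mapping with One Additional Weight

Let $P\ge7$. Monomials of degree $k$ with support of size $k$ or $k-1$ will be handled as in orders 0 and 1 above. The others span a space $D_k$. They will be handled by units whose input weights are determined by multilinear monomials of degree $k-1$, so that these weights are not wasted.

**The structure.** Start with the network of part A for degree six. Its quadratic terms are free multiples of the basis forms $x_i^2$ and $(x_i+x_l)^2$. Let $\Lambda_j$ be the coordinate along $x_j^2$ in this basis. Then

$$\Lambda_j\big((\mathbf w\cdot\mathbf x)^2\big)=w_j\Big(w_j-\sum_{i\ne j}w_i\Big).\tag{4}$$

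Fix an integer $m$ with $2^m>P^2$, and put $j(k)=m(P-k)+1$ and $J=j(7)$. Take a set $B$ of $P$ inputs disjoint from $\{1,\dots,J\}$, and let $G=\{1,\dots,J\}\cup B$.

For $j=1,\dots,J$, add a *chain unit* with net function $u_jx_j+x_{j-1}+x_B$, where $x_0=0$, and with activation $t^2$. For $7\le k\le P$, add the term $t^{k-1}$ to the activation of chain unit $j(k)$. Delete the free multiples of $x_1^2,\dots,x_{J-1}^2$. So far the number of weights has grown by one.

The forms $(\boldsymbol\alpha\cdot\mathbf x)^k$ with $\boldsymbol\alpha\in\{1,\dots,k+1\}^R$ span all forms of degree $k$ in the inputs $R$, because no nonzero polynomial of degree $k$ vanishes on that grid. Choose a basis of $D_k$ from these forms with $|R|=k-2$. For $7\le k\le P$, *stage $k$* consists of the following units.

1. For each $k$-set $S$, a unit $c_Sx_S^k$.
2. For each $(k-1)$-set $T$, a unit $c(\mathbf w\cdot\mathbf x)^k$ with support $T$ and first input weight unity.
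3. One unit $-\lambda_k(x_1+\dots+x_N)^{k-1}$.
4. For each basis form $e=(\boldsymbol\alpha\cdot\mathbf x)^k$ with support $R$, a *principal unit* with net function $n_e=\sum_{i\in R}w_ix_i+x_Q$ and activation $b_et^k+t^{k-1}$.
5. For each such $e$ and each $i\in R$, a total of $\alpha_i+1$ *auxiliary units* with net function $w'x_i+x_Q+x_{Q'}$ and activation $t^{k-1}$. Each has its own $w'$ and $Q'$.

For a given $e$, the sets $R$, $Q$ and all the $Q'$ are pairwise disjoint and have size $k-2$. Their union is the *cluster* of $e$, and $R$ is its *core*.

Stage $k$ *reserves* the $(k-1)$-sets $Q\cup\{i\}$ for the weights $w_i$, and $Q'\cup\{i\}$ for the weights $w'$. For $\lambda_k$ it reserves a set $S_k$ consisting of $j(k)$ and $k-2$ elements of $B$. For each reserved set $S$ we delete the unit $c_Sx_S^{k-1}$, which belongs to stage $k-1$ or to the degree six network.

**Lemma 2.** For $N\ge N_0(P)$, the sets $Q,Q'$ can be chosen so that each cluster of stage $k$ shares at most $k-2$ inputs with $G$, and at most $k-2$ inputs with any other cluster of stage $k$ or $k-1$.

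*Proof.* Choose the sets uniformly at random, independently for different clusters. Constants here depend only on $P$. Clusters have bounded size, and each set is the core of boundedly many clusters. A cluster violates the condition on $G$ with probability $O(1/N)$.

Consider a pair of clusters as in the statement, whose cores share $j\le k-2$ inputs. Expose their random elements one at a time. A violation requires at least $k-1-j$ of these elements to hit an element already present in the other cluster. It therefore has probability $O(N^{-(k-1-j)})$. A given cluster belongs to $O(N^{k-2-j})$ such pairs. Hence the bad events involving any one cluster have total probability $O(1/N)$.

The asymmetric Lovász local lemma [9] states that all bad events can be avoided if each has probability at most $1/8$ and is mutually independent of all others except a family of total probability at most $1/4$. Each of our events involves at most two clusters, so the lemma applies for large $N$. ∎

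*Proof of Theorem 1(b).* Before the deletions, the weights in items 1 and 2, together with the $b_e$, are as numerous as the monomials of degree $k$. Every other weight of a stage is offset by one deletion, since the reserved sets are distinct by Lemma 2. Thus $N_w=L+1$.

Fix $f$, with homogeneous parts $f_k$, and let $u_1\to\infty$. Constants may now depend on $f$, $N$ and $P$.

*Step 1: the reserved monomials.* For $j<J$, require the quadratic output of the chain units to have the same coordinate $\Lambda_j$ as $f_2$. By (4), this determines $u_{j+1}=u_j^2+O(u_j)$.

Next require each reserved monomial $x^S$ to have the same coefficient as in $f$. By Lemma 2, the only contributions to it come from item 3 and from its own cluster or chain unit. The equations for $S_k$, $Q'\cup\{i\}$ and $Q\cup\{i\}$ therefore prescribe, respectively,

$$u_{j(k)}-\lambda_k,\qquad w'-\lambda_k,\qquad w_i+\sum w'-\lambda_k,$$

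where the sum has $\alpha_i+1$ terms. Solving them gives

$$\lambda_k=u_{j(k)}+O(1),\qquad w'=\lambda_k+O(1),\qquad w_i=-\alpha_i\lambda_k+O(1).\tag{5}$$

In particular $\lambda_k\sim\lambda_{k+1}^{2^m}$ for $k<P$. All these weights are polynomials in $u_1$ whose coefficients depend only on the quadratic and multilinear coefficients of $f$.

Let $g_P=f_P$. For $7\le k<P$, let $g_k$ be $f_k$ minus the degree $k$ output of stage $k+1$ and of the chain units. Then $g_k$ contains no reserved monomial, and $g_k=O(\Gamma_k)$, where $\Gamma_P=1$ and $\Gamma_k=\lambda_{k+1}^k$ for $k<P$. Since $2^m>P^2$,

$$\Gamma_k^{\,k}/\lambda_k\to0.\tag{6}$$

*Step 2: supports of size $k$ and $k-1$.* Let $g$ be any form of degree $k$ without reserved monomials. Subtract units of item 1 to remove its multilinear monomials. For $|T|=k-1$ and $i\in T$, write the remaining coefficient of $x^Tx_i$ as $(k!/2)z_{T,i}$. It is linear in $g$. If all the $z_{T,i}$ are nonzero, subtracting the units

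$$\Big(\sum_{i\in T}z_{T,i}x_i\Big)^k\Big/\prod_{i\in T}z_{T,i}\tag{7}$$

of item 2 removes these monomials too. Call the remainder $\Phi(g)\in D_k$. For $h\in D_k$ we have $\Phi(g-h)=\Phi(g)-h$.

Each $z_{T,i}(g_k)$ is a polynomial in $u_1$. The coefficient of $x^Tx_i$ in $f$ enters it only as an additive term. After an arbitrarily small change of $f$, none of these polynomials is identically zero, so all are bounded away from zero for large $u_1$. By (7), $\Phi$ is then continuous and bounded by $C\Gamma_k^{\,k}$ on a ball of fixed radius about $g_k$, for some constant $C$.

*Step 3: the space $D_k$.* By (5),

$$(-\lambda_k)^{-k}n_e^k=e+\rho(e),\qquad\rho(e)=O(1/\lambda_k).$$

By Lemma 2, $\rho(e)$ contains no reserved monomial. Extend $\rho$ linearly to $D_k$. Through the weights $b_e$, the principal units can produce $h+\rho(h)$ in degree $k$ for any $h\in D_k$. Degree $k$ is matched if $\Phi(g_k-h-\rho(h))=0$, that is, if

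$$h=\Phi\big(g_k-\rho(h)\big).$$

By (6), $\rho(h)\to0$ uniformly on the ball $\|h\|\le C\Gamma_k^{\,k}$. For large $u_1$ the right side therefore maps this ball continuously into itself, and Brouwer's theorem gives a solution. The weights chosen in Steps 2 and 3 affect only degree $k$.

*Step 4: degrees up to six.* Fix $u_1$ large enough for all stages. The unmatched remainder has degree at most six, contains no reserved monomial, and has $\Lambda_j=0$ for $j<J$. By part (a), the full degree six network represents polynomials arbitrarily close to it. The weights deleted from that network are linear functions of the represented polynomial, namely the $\Lambda_j$ and the reserved coefficients divided by $6!$. They tend to zero along the approximation, so deleting them does not affect the limit. ∎

## IV. Mapping with Sigmoidal Units

The weights of (2) define a functional on $\Pi$,

$$\mu(h)=\sum_ja_j\,h(\mathbf w_j).$$

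We look for weights at which $\mu=0$ and the Jacobian of $\mu$ has rank $L$. This is a *regular cancellation* in the sense of Buczyński and Michałek [6, Lemma 2.1], who also build theirs as a product. The new point is to find one with very few nonzero weights that are redundant.

Let $P\ge3$, $K=\binom{2P-2}{P}$ and $q=3P(P-1)K^2$. Assume for now that $N\ge q+P$. Split the inputs into $Z=\{1,\dots,q\}$ and the remaining set $Y$, of size $n$. For a vector $\boldsymbol\omega$, let $\boldsymbol\omega_E$ be its projection onto the coordinate subspace $\mathbb R^E$.

Choose generic vectors $\boldsymbol\omega^1,\dots,\boldsymbol\omega^K\in\mathbb R^N$. Their coordinates are nonzero. Whenever $|E|\le P-2$, a polynomial of degree at most $P$ on $\mathbb R^E$ which vanishes at all the $\boldsymbol\omega^c_E$ is zero.

**Lemma 3.** To each $T\subset Z$ with $|T|\le P-1$ we can assign a class $c(T)\in\{1,\dots,K\}$ and a vector $\boldsymbol\zeta_T$ with support exactly $T$, so that the following hold.

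(A) For $1\le t\le P-1$ and each class $c$, no nonzero polynomial of degree less than $t$ on $\mathbb R^Z$ vanishes at all but at most one of the $\boldsymbol\zeta_T$ with $|T|=t$ and $c(T)=c$.

(B) No nonzero $h\in\Pi$ vanishes together with its gradient at all the points

$$\mathbf p_{T,A}=\boldsymbol\zeta_T+\boldsymbol\omega^{c(T)}_A,\qquad A\subset Y,\quad|T|+|A|=P-1.$$

*Proof.* Call a subset of $Z$ *eligible* if the sum of its elements is $1$ modulo $P-1$. Each $R\subset Z$ with $|R|\le P-2$ has at least $3PK^2-P\ge2PK^2$ eligible extensions by one element. Each extension arises from fewer than $P$ sets $R$. By Hall's theorem we can allot $2K^2$ extensions to every $R$, with none allotted twice. Label the extensions of $R$ by the pairs $(c,e)\in\{1,\dots,K\}^2$, using each pair twice, and put $c(T)=c$. Unallotted sets get class 1.

Properties (A) and (B) are full rank conditions on matrices whose entries are polynomials in the vectors $\boldsymbol\zeta_T\in\mathbb R^T$. It suffices to verify them for one choice, in which zero coordinates are allowed, since they then hold generically. Take $\boldsymbol\zeta_T=\boldsymbol\omega^e_R$ if $T$ is allotted to $R$ with label $(c,e)$. Otherwise take the indicator vector of $T$.

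In (A), the polynomial vanishes at every $\boldsymbol\omega^e_R$ with $|R|=t-1$, because each label occurs twice. It thus vanishes on every coordinate subspace of dimension $t-1$, and so it is zero.

In (B), take any set $E=R\cup A$ of size $P-2$, with $R\subset Z$ and $A\subset Y$. The points include $\boldsymbol\omega^e_R+\boldsymbol\omega^c_A$ for all $c$ and $e$. Hence $h$ and all its first derivatives vanish on $\mathbb R^E$. This excludes from $h$ all monomials with support of size at most $P-2$. A monomial with support of size $P-1$ has a variable of exponent one, and differentiating in that variable excludes it too. Therefore $h=\sum_{|S|=P}h_Sw^S$.

Each $P$-set $S$ contains an $i$ for which $(S\setminus\{i\})\cap Z$ is not eligible:

- If $S$ meets $Y$ and $S\cap Z$ is not eligible, take $i\in S\cap Y$.
- If $S$ meets $Y$ and $S\cap Z$ is eligible, take $i\in S\cap Z$ not divisible by $P-1$.
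- If $S\subset Z$ and all its $(P-1)$-subsets were eligible, its elements would be congruent to one another. The sums of those subsets would then be $0$ modulo $P-1$, a contradiction.

One of the points in (B) therefore has support exactly $S\setminus\{i\}$. There, $\partial_ih$ is a nonzero multiple of $h_S$. So $h=0$. ∎

**Lemma 4.** For every $N$ there is a structure (2), obeying the size bounds of Theorem 2, with a setting of its weights at which $\mu=0$ and the Jacobian of $\mu$ with respect to some $L$ of the weights is nonsingular.

*Proof.* If $N<q+P$, take $L$ fully connected units with generic input weights, and set their output weights to zero. The size is bounded in terms of $P$. Now let $N\ge q+P$, and write $[\mathbf p]$ for evaluation at $\mathbf p$.

*Step 1: cancellation.* For $1\le m\le P$, define $\kappa_{m,0},\dots,\kappa_{m,m-1}$ by the unitriangular system

$$\sum_{j=s}^{m-1}\kappa_{m,j}\binom{n-s}{j-s}=m-s,\qquad0\le s\le m-1.$$

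Then $\kappa_{m,m-1}=1$, and the equation also holds trivially for $s=m$. Consider

$$\nu_{m,c}=\sum_{A\subset Y,\ |A|<m}\kappa_{m,|A|}[\boldsymbol\omega^c_A]-(m-n)[\boldsymbol\omega^c_Y]-\sum_{i\in Y}[\boldsymbol\omega^c_{Y\setminus\{i\}}].\tag{8}$$

This functional annihilates the polynomials of degree at most $m$ on $\mathbb R^Y$. Indeed, on a monomial with support of size $s\le m$ it gives the value at $\boldsymbol\omega^c$ times $(m-s)-(m-n)-(n-s)=0$.

By (A), on polynomials of degree less than $t$, each $[\boldsymbol\zeta_T]$ of size $t$ and class $c$ is a combination of the others. A generic relation among them therefore has all its coefficients $\gamma_T$ nonzero. Choose one for each $t\ge1$ and each $c$, put $\gamma_\emptyset=1$, and define

$$\mu=\sum_T\gamma_T\,[\boldsymbol\zeta_T]\otimes\nu_{P-|T|,\,c(T)}.\tag{9}$$

A monomial of degree at most $P$ has degree less than $t$ in $Z$, or degree at most $P-t$ in $Y$. In either case it is annihilated by the part of (9) with $|T|=t$ and $c(T)=c$. Hence $\mu=0$.

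Expand (9), and make each evaluation with a nonzero coefficient a hidden unit. The first sum in (8) gives *sparse* units. Their supports $T\cup A$ are distinct and have size at most $P-1$. They include every $\mathbf p_{T,A}$ of (B), with output weight $\gamma_T\ne0$. The other terms give $O(N)$ *dense* units, with $O(N^2)$ connections in total. The constants depend only on $P$. This proves the bound on $N_h$.

*Step 2: independence.* The Jacobian columns for $a_j$ and $w_{ji}$ are the functionals $h\mapsto h(\mathbf w_j)$ and $h\mapsto a_j\partial_ih(\mathbf w_j)$. We claim that the columns belonging to the nonzero weights of the sparse units are independent.

Suppose there is a relation, and among the units occurring in it choose one whose support $S$ is maximal. Test the relation on $h=w^S\ell(\mathbf w)$, with $\ell$ affine, so that $h\in\Pi$. This $h$ vanishes on the coordinate subspace of every other unit in the relation, and those units contribute nothing. At the chosen unit $w^S\ne0$, so the value and gradient of $h$ can be prescribed freely through $\ell$. This is a contradiction.

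*Step 3: completion.* By (B), the columns of the sparse units span the dual of $\Pi$ once the input weights that are currently zero are included. Extend the independent columns of Step 2 to a basis from among these. Declare free the corresponding $L$ weights and the weights of the dense units. Every other weight is zero and is omitted. ∎

*Proof of Theorem 2.* Write $\mu_\alpha=\mu(\mathbf w^\alpha)$ for $|\alpha|\le P$. By Lemma 4 and the inverse function theorem, all vectors $(\mu_\alpha)$ in a ball about zero are attained by bounded weights which depend continuously on them.

(a) The coefficient of $\mathbf x^\alpha$ in $\sum_ja_j(\mathbf w_j\cdot\mathbf x+1)^P$ is a fixed positive multiple of $\mu_\alpha$. So a small positive multiple of $f$ is represented, and rescaling the output weights gives $f$.

(b) We use the familiar device of shrinking the input weights (compare [1], [10]). Each derivative $\sigma^{(k)}$ is a nonzero integer polynomial in $\sigma$, and $\sigma(1)$ is transcendental. Hence $\sigma^{(k)}(1)\ne0$. For bounded weights and inputs,

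$$\sum_ja_j\sigma(\varepsilon\mathbf w_j\cdot\mathbf x+1)=\sum_{|\alpha|\le P}\varepsilon^{|\alpha|}\sigma^{(|\alpha|)}(1)\,\mu_\alpha\frac{\mathbf x^\alpha}{\alpha!}+O(\varepsilon^{P+1}).$$

Let $f=\sum f_\alpha\mathbf x^\alpha$ range over a bounded set. For a small fixed $\delta>0$ and all $0<\varepsilon\le1$, we can attain

$$\mu_\alpha=\delta\,\varepsilon^{P-|\alpha|}\,\alpha!\,f_\alpha/\sigma^{(|\alpha|)}(1).$$

Dividing the output weights by $\delta\varepsilon^P$ gives an output $y_{\varepsilon,f}=f+O(\varepsilon)$. It is continuous in $f$, and the error is uniform for bounded $f$ and $\mathbf x$.

(c) Identify $\Pi$ with $\mathbb R^L$ through the values at the patterns, and evaluate network outputs at the same patterns. Let $\boldsymbol\tau$ be the vector of desired outputs. For small $\varepsilon$, the map $f\mapsto\boldsymbol\tau+f-y_{\varepsilon,f}$ sends the closed unit ball about $\boldsymbol\tau$ continuously into itself. At a Brouwer fixed point, $y_{\varepsilon,f}=\boldsymbol\tau$. ∎

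## V. Examples

Consider first the ternary quartic form, which is the case behind Theorem 2 of [1]. Section III.A gives the structure

$$A(x_1+px_2+qx_3)^4+\sum_{i<j}\big[B_{ij}(x_i+w_{ij}x_j)^4+C_{ij}(x_i+x_j)^4\big]+\sum_iD_ix_i^4,$$

which has 15 weights for 15 coefficients. Let $k_{1123}$ be the coefficient of $x_1^2x_2x_3$, and similarly for the other monomials. Then

$$p=\frac{k_{1223}}{k_{1123}},\qquad q=\frac{k_{1233}}{k_{1123}},\qquad A=\frac{k_{1123}}{12pq}.$$

Subtract this unit, and let $4r_1$, $6r_2$, $4r_3$ be the remaining coefficients of $x_i^3x_j$, $x_i^2x_j^2$, $x_ix_j^3$. Then

$$w_{ij}=\frac{r_3-r_2}{r_2-r_1},\qquad B_{ij}=\frac{r_2-r_1}{w_{ij}^2-w_{ij}},\qquad C_{ij}=r_1-B_{ij}w_{ij}.$$

The $D_i$ absorb what is left. The mapping is real and exact whenever the denominators are nonzero.

As a second example, the table lists the networks of Theorem 1(a) for eight inputs, after units with identical net functions have been merged. On $L$ patterns with nonsingular Gabor matrix, each reproduces almost every vector of outputs exactly. The last column is the usual lower bound on storage quoted in [1].

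| $P$ | $N_h$ | $N_w=L$ | $N+N_h+1$ |
|---|---|---|---|
| 4 | 274 | 495 | 283 |
| 5 | 540 | 1287 | 549 |
| 6 | 974 | 3003 | 983 |

Table. Efficient networks with eight inputs

## VI. Conclusions

Efficient mapping does not stop at degree three. With polynomial activations and unity constants uncounted, the least number of weights needed to approximate all polynomials is exactly $L$ for $P\le6$ or $N\le2$. It is $L$ or $L+1$ for every higher degree when $N\ge N_0(P)$. With sigmoidal units and unity thresholds, the least number of connections lies between $L$ and $L+C_PN^2$, and the exponent of the excess does not grow with the degree.

We have not decided whether the one additional weight can be removed, nor whether Theorem 1(b) holds for $3\le N<N_0(P)$. The constants $N_0(P)$ and $C_P$ are large and have not been optimized.
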